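# Sharp Error Bounds and Weight Continuation for the Plane-Wave Detection Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In plane-wave detection one seeks the slope and waveform of a wave recorded along a line of receivers. Symes showed that differential semblance with a fixed weight $\sigma$ finds the slope to within $O(e/\sigma)$ at relative noise level $e$, if the waveform is sufficiently oscillatory. We keep his setting (a continuous array $[-X,X]$ and periodic waveforms of mean zero) and remove the oscillation hypothesis. For fixed weight we find the asymptotically sharp limit on $\sigma$ for quasiconvexity with consistent data, and the worst-case error for small noise up to an absolute factor. With a geometrically increasing weight, a gradient iteration fits arbitrary data to within ten times the global least-squares residual, and recovers the waveform with no loss of derivatives. For each $e<1/\sqrt2$, sufficiently slow growth of the weight gives a slope error of order $e/(\Omega X)$, where $\Omega$ is the lowest frequency of the waveform. No estimator improves this order or this noise limit. The residual bound extends, with a constant depending on the geometry, to connected arrays in any dimension and to finite-dimensional families of curved wavefronts.

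## 0 Introduction

A plane wave with slope $s\in[-1,1]$ and waveform $u$ produces the record

$$\phi[s,u](x,t)=u(t+sx),\qquad |x|\le X .$$

The detection problem asks for estimates of $s^*$ and $u^*$ from data $z=z^*+n$, where $z^*=\phi[s^*,u^*]$ and $n$ is noise. Functions of $t$ are $T$-periodic, and waveforms are square-integrable with mean zero.

Symes [1993] required an estimator to be (i) exact for consistent data, (ii) Lipschitz stable, and (iii) computable by local optimization. He showed that output least squares fails this test, and replaced it by the differential semblance objective

$$J_\sigma[s;z]=\min_{v\in H^1}\left\{\|v_t-z\|^2+\sigma^2\|v_x-sv_t\|^2\right\}.\tag{0.1}$$

This form of $J_\sigma$ comes from the proof of his Theorem 2.3. His main results, Theorems 2.9 and 2.10, assume that $u^*$ is sufficiently oscillatory relative to $\sigma$. They state that $J_\sigma[\,\cdot\,;z^*]$ is then quasiconvex, and that critical points for noisy data satisfy

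$$|s-s^*|\le \text{const.}\ e/\sigma\qquad\text{if }\|n\|\le e\|z^*\|.\tag{0.2}$$

The accompanying waveform estimate (his Corollary 2.11) loses a derivative. He left open how to adjust $\sigma$, and why incoherent noise did much less harm in his experiments than coherent noise.

The closest later work known to us concerns a transmission problem with one receiver. For that problem Symes [2021] states a bound on stationary points when $e<(\sqrt5-1)/2$. The gradient there is a quadratic form given by multiplication by a multiple of $r/(1+r^2)^2$, and we borrow his device of tuning the weight to the maximum of this function. Fu and Symes [2017] adjust the weight by a discrepancy principle. Symes, Chen and Minkoff [2022] apply that rule to the one-receiver problem, and note that their theory does not directly address its performance.

In array processing, Kalra, Ferreira Da Costa and Lee [2026] quantify a local basin of convexity for least squares. Fannjiang, Li and Liao [2025] obtain errors of optimal order in frequency estimation, by descent after a grid search. Residuals within a constant factor of the noise are known for sums of separated pure tones, through randomized multiscale search (Price and Song [2015]; see Jin, Liu and Song [2020] for several dimensions). These results do not concern $J_\sigma$, and we claim no novelty for such rates in the estimation of a single tone.

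Let $\Omega$ be a lower bound for the frequencies of $u^*$. Our first main result (Section 1) describes $J_\sigma$ for fixed weight. For consistent data it is quasiconvex for *every* waveform if $\sigma\le\pi/2$. For large $\Omega X$ the limit on $\sigma$ is $(2+o(1))\,\Omega X/\log(\Omega X)$. For small noise there is exactly one critical point near $s^*$, and we determine its worst-case error within an absolute factor for each waveform and weight. If $\sigma\le\Omega X$ and $e\le1/25$, this error is at most

$$\frac{8e}{\sqrt{\sigma\Omega X}}+\frac{4e^2}{\sigma}.\tag{0.3}$$

Thus (0.2) is not sharp.

Our second main result (Section 2) concerns an iteration which takes one gradient step and then increases the weight by a fixed factor. It uses no information about the waveform or the noise. For *all* data its output satisfies

$$\|z-\phi[\hat s,\hat u]\|\le10\inf_{|s|\le1,\,u}\|z-\phi[s,u]\|,\qquad \|\hat u-u^*\|\le13\,\|n\| .$$

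If $e<1/\sqrt2$ and the factor is close enough to $1$, the slope error is of order $e/(\Omega X)$. When $e$ and $\Omega$ are known and $\Omega X\ge\pi$, a stopped version attains the exact minimax constant as $e\to0$, which the global least-squares minimizer does not. We also prove an error bound for Gaussian noise that is white along the array.

Section 3 extends the residual bound to general arrays and wavefronts. For plane waves on a cube, the constant and the rate of convergence do not depend on the dimension.

The iterations combine two old ideas: graduated nonconvexity (Blake and Zisserman [1987]), and normalized gradient steps of geometrically decreasing length (see Goffin [1977]). Throughout, the array is continuous and gradients are evaluated exactly.

All $L^2$ norms and inner products are averages, so $\|\phi[s,u]\|=\|u\|$. Data are real and, except in Theorem 2.3, square-integrable. The time means of the traces add only a constant to $J_\sigma$ and to the squared residual, so we take them to be zero. Frequencies $\omega$ range over the nonzero multiples of $2\pi/T$. We write $u^*=\sum a_\omega\mathrm e^{i\omega t}\ne0$, and $\Omega$ is a positive frequency with $a_\omega=0$ for $|\omega|<\Omega$. The choice $\Omega=2\pi/T$ is always allowed. Finally, $\operatorname{sinc}\xi=\xi^{-1}\sin\xi$.

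## 1 Differential Semblance with Fixed Weight

In this section we separate frequencies and estimate the first two derivatives of $J_\sigma$, uniformly in frequency. We then treat consistent data and noisy data in turn.

Write

$$z=\sum_\omega f_\omega(\omega x/\sigma)\,\mathrm e^{i\omega(t+s^*x)},\qquad r=\sigma(s-s^*),\qquad L_\omega=|\omega|X/\sigma .$$

Then $f_\omega\in L^2(-L_\omega,L_\omega)$ and $\|z\|^2=\sum\|f_\omega\|^2$. For $z=z^*$, the function $f_\omega$ is the constant $a_\omega$. Expanding $v_t$ in the same way splits (0.1) into the problems

$$\min_{w\in H^1(-L,L)}\left\{\|w-f\|^2+\|(-i\partial_y-r)w\|^2\right\}=\|f\|^2-\langle K_rf,f\rangle.\tag{1.1}$$

The minimizer is $w=K_rf$. Here $K_r=\mathrm e^{iry}G\,\mathrm e^{-iry}$, and $G$ is the inverse of $1-\partial_y^2$ with Neumann conditions. The kernel

$$G(y,y')=\frac{\cosh(L-\max(y,y'))\cosh(L+\min(y,y'))}{\sinh2L}\tag{1.2}$$

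is positive and symmetric, with $\int G(y,y')\,dy'=1$.

Put $B_r=-\partial_rK_r$ and $H_r=\partial_rB_r$. With $Y=y-y'$, these self-adjoint operators have kernels $-iY\mathrm e^{irY}G$ and $Y^2\mathrm e^{irY}G$. Define

$$g(r)=\frac{2r}{(1+r^2)^2},\qquad \theta(L)=1-\frac{\tanh L}{L},\qquad \nu(L)=\frac12\Big(\frac{\tanh L}{L}-\frac1{\cosh^2L}\Big).$$

On $[0,\infty)$ the function $g$ increases to its maximum $\gamma=g(1/\sqrt3)=3\sqrt3/8<0.65$, and then decreases.

**Lemma 1.1** *Let $L>0$ and $r\in\mathbb R$.*

*(a) $\theta$ is increasing, $\theta\ge1-1/L$, and $\theta\ge L^2/(3+\frac65L^2)$.*

*(b) $\langle B_r1,1\rangle=g(r)m(r)$, where*

$$m=1-\frac{1-r^2}{1+r^2}\,b-\frac{r\sin2rL}{\sinh2L},\qquad b=\frac{\tanh L}{L}+\frac{2\sin^2rL}{L\sinh2L}.$$

*Moreover $m\ge\theta$ for $|r|\le1$.*

*(c) $\|B_r\|\le\gamma$, $\|H_r\|\le2$, $\|B_r1\|^2\le2\theta$, $\|H_r1\|^2\le4\theta$, and $\|B_01\|^2=\nu\le\min(\theta,\frac1{2L})$.*

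*(d) $(2-12r^2)\theta\le\langle H_r1,1\rangle\le2\theta$.*

*Proof.* (a) The first two claims hold because $\tanh$ is concave on $[0,\infty)$ and at most $1$. The third is equivalent to $(15L+L^3)\cosh L-(15+6L^2)\sinh L\ge0$. The left side is odd, and for odd $k$ the coefficient of $L^k/k!$ is $(k-1)(k-3)(k-5)\ge0$.

(b) Solving the Neumann problems gives

$$(1+r^2)\,G\cos ry=\cos ry+r\sin rL\,\frac{\cosh y}{\sinh L},$$

$$(1+r^2)\,G\sin ry=\sin ry-r\cos rL\,\frac{\sinh y}{\cosh L}.$$

Pair these with $\cos ry$ and $\sin ry$ respectively, and add. The result is

$$\langle K_r1,1\rangle=\frac1{1+r^2}+\frac{r^2b}{(1+r^2)^2},$$

and differentiation gives the formula for $m$.

Since $L\le\sinh L$, we have $2L/\sinh2L\le1-\theta$. Hence $b\le(1+r^2)(1-\theta)$ and $r\sin2rL/\sinh2L\le r^2(1-\theta)$. For $|r|\le1$ these give $m\ge\theta$.

(c) Let $\|f\|=1$, $w=K_rf$ and $p=(-i\partial_y-r)w$. Differentiating the minimum in (1.1) gives $\langle B_rf,f\rangle=-2\operatorname{Re}\langle p,w\rangle$. The normal equation gives $\|w\|^2+\|p\|^2=\langle f,w\rangle\le\|w\|$. Therefore

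$$\langle B_rf,f\rangle^2\le4\|w\|^3(1-\|w\|)\le27/64=\gamma^2 .$$

Next, $Gy=y-\sinh y/\cosh L$ and $G(y^2)=y^2+2-2L\cosh y/\sinh L$. It follows that

$$\mu(y):=\int Y^2G(y,y')\,dy'=2-\frac{2L\cosh y}{\sinh L}+\frac{2y\sinh y}{\cosh L}.$$

Thus $0\le\mu\le2$, and the mean of $\mu$ is $2\theta$. Schur's test gives $\|H_r\|\le2$. The pointwise bounds $|B_r1|^2\le\mu$ and $|H_r1|^2\le\mu^2\le2\mu$ give the next two claims.

Finally $B_01=-i(1-G)y=-i\sinh y/\cosh L$, whose squared norm is $\nu\le1/(2L)$. Since $0\le G\le1$ as an operator, also $\nu\le\langle(1-G)y,y\rangle=\theta$.

(d) Let Av denote the average against the probability density $G(y,y')/(2L)$. Then

$$\langle B_r1,1\rangle=\operatorname{Av}(Y\sin rY),\qquad\langle H_r1,1\rangle=\operatorname{Av}(Y^2\cos rY),\qquad\operatorname{Av}Y^2=2\theta.\tag{1.3}$$

By (b), for small $r>0$,

$$2\theta r-\tfrac16r^3\operatorname{Av}Y^4\ge2\theta r-4\theta r^3+O(r^5).$$

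Hence $\operatorname{Av}Y^4\le24\theta$. Now use $1-r^2Y^2/2\le\cos rY\le1$. q.e.d.

Let $\mathbf B_r$ and $\mathbf H_r$ act on data by applying $B_r$ and $H_r$ to each $f_\omega$. They preserve real data, because $K_r$ commutes with $f(y)\mapsto\overline{f(-y)}$. Set $j(r)=J_\sigma[s^*+r/\sigma;z]$. The uniform bounds in (c) justify termwise differentiation, so

$$j'(r)=\langle\mathbf B_rz,z\rangle,\qquad j''(r)=\langle\mathbf H_rz,z\rangle .$$

The waveform enters our estimates through the two positive numbers $N\le A$ given by

$$A^2=\sum\theta(L_\omega)|a_\omega|^2,\qquad N^2=\sum\nu(L_\omega)|a_\omega|^2 .$$

Note that $A$ decreases with $\sigma$, and that $A^2\ge\theta(\Omega X/\sigma)\|u^*\|^2$. If $\|n\|\le\eta$, then expanding the quadratic forms and using Lemma 1.1 gives

$$\operatorname{sgn}(r)\,j'(r)\ge g(|r|)A^2-2\sqrt2A\eta-\gamma\eta^2\qquad(0<|r|\le1),\tag{1.4}$$

$$(2-12r^2)A^2-4A\eta-2\eta^2\le j''(r)\le2A^2+4A\eta+2\eta^2,\tag{1.5}$$

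$$|j'(0)|\le2N\eta+\gamma\eta^2.\tag{1.6}$$

**Theorem 1.2** *Let $z=z^*$.*

*(a) For every waveform, $(s-s^*)J_\sigma'[s]>0$ whenever*

$$0<\sigma|s-s^*|\le\max\{\pi,\ \sinh(2\Omega X/\sigma)\}.$$

*(b) Suppose that $\sigma\le\pi/2$, or that $\Omega X$ is sufficiently large and $\sigma\le2\Omega X/\log(\Omega X)$. Then $J_\sigma$ is quasiconvex on $[-1,1]$, and $s^*$ is its only critical point there.*

*(c) Let $c>2$, $s^*=0$ and $u^*=\cos\Omega t$. If $\Omega X$ is sufficiently large, depending on $c$, then for every $\sigma\ge c\,\Omega X/\log(\Omega X)$ the function $J_\sigma$ has a local minimizer in $(0,1)$ and is not quasiconvex on $[-1,1]$.*

*Proof.* (a) Since $m$ is even and $L_\omega\ge\Omega X/\sigma$ whenever $a_\omega\ne0$, it suffices to prove $m>0$ for $0<r\le\max(\pi,\sinh2L)$. For $r\le1$ this is Lemma 1.1(b).

For $r>1$ we have $m>1-r\sin2rL/\sinh2L$. Hence $m>0$ if $r\le\sinh2L$ or $\sin2rL\le0$. Now let $1<r\le\pi$. If $2rL\le\pi$, then $m>0$ by (1.3), because $|Y|\le2L$. If $\pi\le2rL\le2\pi$, then $\sin2rL\le0$. If $2rL>2\pi$, then $L>1$ and $\sinh2L>\pi\ge r$.

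(b) In both cases $2\sigma\le\max\{\pi,\sinh(2\Omega X/\sigma)\}$.

(c) Put $L=\Omega X/\sigma$ and $R=\sinh2L+L^{-1}\cosh2L>1$. Choose $r_1\in[R,R+\pi/L]$ with $\sin2r_1L=1$. At $r_1$ we have $b=L^{-1}\coth2L$, so

$$m(r_1)<1+b-r_1/\sinh2L\le0 .$$

At $r_2=r_1+\pi/(2L)$ the sine equals $-1$, so $m(r_2)>0$. Thus $j'(r_1)<0$, and $j$ has a local minimizer between $r_1$ and $r_2$. Finally

$$\frac{r_2}{\sigma}\le\frac{\sinh2L}{\sigma}+\frac{\cosh2L+2\pi}{\Omega X}.$$

This tends to zero as $\Omega X\to\infty$, uniformly in the stated range of $\sigma$, because $\cosh2L\le(\Omega X)^{2/c}$. q.e.d.

**Theorem 1.3** *Let $u^*$ and $\sigma>0$ be arbitrary, and let $0<\eta\le A/10$. If $\|z-z^*\|\le\eta$, then $J_\sigma$ has exactly one critical point $S_\sigma[z]$ in the interval $|s-s^*|\le1/\sigma$, and it is the minimizer on that interval. Moreover:*

*(a) $S_\sigma$ is Lipschitz on the ball $\|z-z^*\|\le\eta$, with constant $4/(\sigma A)$.*

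*(b) With $E=(2N\eta+\gamma\eta^2)/(\sigma A^2)$,*

$$\tfrac15E\le\sup_{\|z-z^*\|\le\eta}|S_\sigma[z]-s^*|\le\tfrac54E .$$

*(c) If $\sigma\le1/2$, there is no other critical point in $[-1,1]$. The same holds for sufficiently small $\eta$ whenever $s^*$ is the only critical point of $J_\sigma[\,\cdot\,;z^*]$ in $[-1,1]$.*

*Proof.* On $[1/4,1]$ we have $g\ge0.44$, so (1.4) gives $rj'(r)>0$ for $1/4\le|r|\le1$. For $|r|\le1/4$, (1.5) gives

$$0.83A^2\le j''\le2.42A^2 .$$

Hence $j'$ has exactly one zero $\hat r$ in $[-1,1]$, it lies in $(-1/4,1/4)$, and

$$\frac{|j'(0)|}{2.42A^2}\le|\hat r|\le\frac{|j'(0)|}{0.83A^2}.\tag{1.7}$$

(a) For two data $z_1,z_2$ in the ball, the values of $j'(r)$ differ by

$$|\langle\mathbf B_r(z_1+z_2),z_1-z_2\rangle|\le(2\sqrt2A+2\gamma\eta)\|z_1-z_2\|\le3A\|z_1-z_2\| .$$

Divide by the lower bound for $j''$.

(b) The upper bound follows from (1.6) and (1.7). For the lower bound, note that one of the two data $z^*\pm n$ has

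$$|j'(0)|=2|\langle\mathbf B_0z^*,n\rangle|+|\langle\mathbf B_0n,n\rangle| .$$

The choice $n=\eta\mathbf B_0z^*/N$ makes this at least $2N\eta$. The choice $n=\eta\,\phi[s^*-1/(\sqrt3\sigma),\sqrt2\cos\omega t]$ makes it at least $\gamma\theta(L_\omega)\eta^2$, by Lemma 1.1(b). Let $\omega\to\infty$, take the better of the two choices, and use (1.7).

(c) If $\sigma\le1/2$, the interval contains $[-1,1]$. In the other case, $|J_\sigma'[\,\cdot\,;z^*]|$ has a positive lower bound on the rest of $[-1,1]$. Noise changes $J'_\sigma$ by at most $\sigma\gamma\eta(2\|z^*\|+\eta)$. q.e.d.

*Remark.* If $\sigma\le\Omega X$, then $A^2\ge\theta(1)\|u^*\|^2\ge0.238\|u^*\|^2$ and $N^2\le\sigma\|u^*\|^2/(2\Omega X)$. So the theorem applies for $e\le1/25$ and gives (0.3). For $u^*=\cos\Omega t$, both terms of (0.3) are attained up to absolute factors. An error of order $e/(\Omega X)$ therefore needs a weight at least of order $\Omega X$. For large $\Omega X$, Theorem 1.2(c) shows that such a weight destroys quasiconvexity. This is the reason for varying the weight.

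## 2 Differential Semblance with Increasing Weight

We now let the weight grow as the uncertainty in the slope shrinks. We bound the errors of the resulting estimator, compare them with the best possible, and then consider random noise.

Fix $q\in[4/5,1)$. Starting from $s_0=0$, define

$$h_k=q^k,\qquad\sigma_k=\frac1{\sqrt3\,h_k},\qquad s_{k+1}=s_k-(1-q)\,h_k\operatorname{sgn}J'_{\sigma_k}[s_k;z],\tag{2.1}$$

with $\operatorname{sgn}0=1$. The intervals $I_k=[s_k-h_k,s_k+h_k]$ are nested. So for all data $s_k$ converges to a limit $\hat s\in[-1,1]$, and $|s_k-\hat s|\le q^k$. Set

$$\hat u(t)=\frac1{2X}\int_{-X}^Xz(x,t-\hat sx)\,dx .$$

Then $\phi[\hat s,\hat u]$ is the orthogonal projection of $z$ onto the range of $\phi[\hat s,\cdot\,]$. Finally put $\lambda_q=g((2q-1)/\sqrt3)/\gamma$, which tends to $1$ as $q\to1$.

**Theorem 2.1** *Let $s^*\in[-1,1]$, $u^*$ and $n$ be arbitrary.*

*(a) $\|z-\phi[\hat s,\hat u]\|\le10\|n\|$ and $\|\hat u-u^*\|\le13\|n\|$. In particular, for every $z$ the residual is at most ten times the global least-squares residual.*

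*(b) Suppose that $\|n\|\le e\|z^*\|$ with $e<1/\sqrt2$, and that $q$ is so close to $1$ that $\beta:=1-2e\sqrt{1-e^2}/\lambda_q>0$. Then*

$$|\hat s-s^*|\le\frac{14}{\beta}\,\frac{e}{\Omega X}.$$

*Remark.* The choice $q=5/6$ serves for all $e\le1/2$. The theorem bounds errors relative to consistent data, as (0.2) does. It does not assert that $\hat s$ is continuous in $z$.

*Proof.* Put $\eta=\|n\|$. If $s^*$ lies in every $I_k$, then $\hat s=s^*$ and all claims are immediate.

Otherwise there is a $k$ with $s^*\in I_k\setminus I_{k+1}$, and we say that $s^*$ is *lost* at step $k$. Take $\sigma=\sigma_k$ and $r=\sigma(s_k-s^*)$ in the notation of Section 1. The step discards a piece of length $2(1-q)h_k$ from the uphill end of $I_k$, and $\hat s$ remains in $I_k$. Hence

$$\frac{2q-1}{\sqrt3}\le|r|\le\frac1{\sqrt3},\qquad rj'(r)\le0,\qquad|\hat s-s^*|\le\frac2{\sqrt3\,\sigma}.\tag{2.2}$$

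Here $g(|r|)\ge\gamma\lambda_q\ge0.55$. So (1.4) gives $0.55A^2\le2\sqrt2A\eta+\gamma\eta^2$, which implies

$$A\le5.4\,\eta.\tag{2.3}$$

(a) Let $c_\omega=\operatorname{sinc}(\omega X(\hat s-s^*))$. The projection of $z^*$ onto the range of $\phi[\hat s,\cdot\,]$ has waveform coefficients $c_\omega a_\omega$. Its squared distance from $z^*$ is $\sum(1-c_\omega^2)|a_\omega|^2$. Since $1-\operatorname{sinc}^2\xi\le\xi^2/3$, (2.2) and Lemma 1.1(a) give

$$1-c_\omega^2\le\min\big(1,\tfrac49L_\omega^2\big)\le\big(\tfrac43+\tfrac65\big)\theta(L_\omega).$$

By (2.3), the distance is at most $\sqrt{38/15}\,A\le8.6\eta$. Adding $n$ increases it by at most $\eta$, which proves the residual bound. The iteration depends only on $z$, so we may take the infimum over all decompositions $z=z^*+n$.

Since $c_\omega\ge-1/4$, we have $(1-c_\omega)^2\le\frac53(1-c_\omega^2)$. Therefore

$$\|\hat u-u^*\|\le\eta+8.6\sqrt{5/3}\,\eta\le13\eta .$$

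(b) Normalize $\|z^*\|=1$, and put $L=\Omega X/\sigma$ and $Q=\operatorname{sgn}(r)\mathbf B_r/\gamma$. Then

$$\|Q\|\le1,\qquad\langle Qz,z\rangle\le0,\qquad\langle Qz^*,z^*\rangle\ge\lambda_q\theta(L).$$

Let $Q_\pm=((1\pm Q)/2)^{1/2}$. The map $f\mapsto(\|Q_+f\|,\|Q_-f\|)\in\mathbb R^2$ preserves norms and does not increase distances. It sends $z^*$ to a point $(\cos\psi,\sin\psi)$ with $0\le\psi<\pi/4$ and $\cos2\psi=\langle Qz^*,z^*\rangle$. It sends $z$ into the half-plane where the first coordinate is at most the second.

Hence $\sin(\pi/4-\psi)\le e$. Since $e<1/\sqrt2$, this gives $\cos2\psi\le2e\sqrt{1-e^2}$. Thus $1-1/L\le\theta(L)\le1-\beta$, and so $L\le1/\beta$.

For $e\ge1/10$ it follows that $L\le10e/\beta$. For $e\le1/10$, (2.3) gives $\theta(L)\le29.2e^2\le0.292$. Lemma 1.1(a) then gives $L^2\le3\theta/(1-\frac65\theta)\le144e^2$. In both cases $L\le12e/\beta$, and (2.2) gives $|\hat s-s^*|\le2L/(\sqrt3\,\Omega X)$. q.e.d.

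Fix $\Omega$ and $e$. The *worst-case error* of a slope estimator is the supremum of its error over all $s^*\in[-1,1]$, all waveforms with frequencies $|\omega|\ge\Omega$, and all noise with $\|n\|\le e\|z^*\|$.

**Theorem 2.2** *Let $\Omega X\ge\pi$ and $0<e\le1$.*

*(a) Every estimator has worst-case error at least $\sqrt3\,e/(\Omega X)$. If $e\ge1/\sqrt2$, its worst-case error is at least $1/2$.*

*(b) Stop (2.1) at the first $k$ with $\sigma_k\ge\Omega X/\sqrt e$, and move downhill from $s_k$ to the first critical point of $J_{\sigma_k}$. As $e\to0$, this estimator has worst-case error $(\sqrt3+O(\sqrt e))\,e/(\Omega X)$, with an absolute implied constant.*

*(c) A global minimizer of the least-squares residual has worst-case error at least $\sqrt6\,e/(\Omega X)$.*

*Proof.* Write $u_\omega=\sqrt2\cos\omega t$.

(a) We use the standard two-point argument. The midpoint of the two records $\phi[\pm\delta,u_\Omega]$ has squared distance

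$$\tfrac12\big(1-\operatorname{sinc}(2\Omega X\delta)\big)\le(\Omega X\delta)^2/3$$

from each. At this datum, any estimator errs by at least $\delta$ for one of the two slopes. For the first claim take $\delta=\sqrt3e/(\Omega X)$. For the second take $\delta\in[1/2,1]$ with $\sin(2\Omega X\delta)=0$.

(b) Put $\eta=e\|u^*\|$. At the final weight $\sigma$, the number $L=\Omega X/\sigma$ lies in $[q\sqrt e,\sqrt e]$. Lemma 1.1(a) gives

$$\sigma A\ge\frac{\Omega X\,\|u^*\|}{\sqrt{3+6e/5}},\qquad\frac\eta A=O(\sqrt e).$$

At earlier weights $A$ is larger. So for small $e$, (2.3) shows that $s^*$ has not been lost, and $\sigma|s_k-s^*|\le1/\sqrt3$.

By Theorem 1.3 the output is $S_\sigma[z]=s^*+\hat r/\sigma$, with $\hat r=O(\sqrt e)$. By (1.5), $j''\ge(2-O(\sqrt e))A^2$ between $0$ and $\hat r$. By (1.6), $|j'(0)|\le(2+O(\sqrt e))A\eta$. The error is therefore at most $(1+O(\sqrt e))\,\eta/(\sigma A)$. Part (a) gives the matching lower bound.

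(c) Let $\delta=\sqrt{3/2}\,e/(\Omega X)$, $\omega>\Omega$, and

$$z=\phi[\delta,u_\Omega]+\frac e{\sqrt2}\,\phi[2\delta,u_\omega].$$

Then $\|z-\phi[0,u_\Omega]\|\le e$. The least squared residual at slope $s$ is

$$1-\operatorname{sinc}^2(\Omega X(s-\delta))+\frac{e^2}2\Big(1-\operatorname{sinc}^2(\omega X(s-2\delta))\Big).$$

Its value at $s=2\delta$ is independent of $\omega$ and strictly less than $e^2/2$. So at any global minimizer, $\operatorname{sinc}^2(\omega X(s-2\delta))$ has a positive lower bound independent of $\omega$. As $\omega\to\infty$, the global minimizers therefore tend to $2\delta$. q.e.d.

We turn to incoherent noise. Let $\Lambda$ be a set of $M$ frequencies in $(0,\Omega']$, and let

$$n=2\epsilon\operatorname{Re}\sum_{\omega\in\Lambda}\xi_\omega(x)\,\mathrm e^{i\omega t}.$$

The $\xi_\omega$ are independent complex white noises: their coefficients in an orthonormal basis are independent standard circular Gaussians. This noise has infinite norm. The gradient $\sigma\langle\mathbf B_rz,z\rangle$ is nevertheless defined as a mean-square limit of basis expansions, as the proof below shows. We use its continuous version in (2.1).

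**Theorem 2.3** *Let $\|u^*\|=1$ and $\Omega X\ge1$. There is a constant $C$, depending only on $q$ and $\Omega'/\Omega$, such that for all $\Delta>0$*

$$\operatorname{Prob}\Big\{|\hat s-s^*|>\frac{\Delta}{\Omega X}\Big\}\le C\Big(\frac{\epsilon^2+M\epsilon^4}{\Delta^2}+\epsilon^2\log(2\Omega X)+M\epsilon^4\,\Omega X\Big).$$

*Proof.* The passage from $z$ to the $f_\omega$ is unitary at each frequency, so it preserves white noise. The operator $G$ has eigenvalues $(1+(l\pi/2L)^2)^{-1}$, $l\ge0$, and is of trace class. Hence the commutators $B_r=-i[y,K_r]$ and $H_r=[y,[y,K_r]]$ are of trace class, with trace zero. Their quadratic forms in white noise therefore converge in mean square. They have mean zero, and variance equal to the squared Hilbert–Schmidt norm.

By (1.2), $G(y,y')\le2\mathrm e^{-|Y|}/(1-\mathrm e^{-4L})$. Integrating the squared kernels gives

$$\|B_r\|_{HS}^2+\|H_r\|_{HS}^2\le C\min(L,L^2).$$

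Fix $\sigma$, and put $L=\Omega X/\sigma$ and $Z(r)=\langle\mathbf B_rz,z\rangle-\langle\mathbf B_rz^*,z^*\rangle$. The mean-square derivative of $Z$ is the same expression with $\mathbf H_r$. So $Z$ has a version in $H^1(-1,1)$. Sobolev's inequality, independence and Lemma 1.1(c) give

$$\mathbb E\sup_{|r|\le1}Z^2\le C\int_{-1}^1\mathbb E\,(Z^2+Z'^2)\,dr\le C\big(\epsilon^2A^2+M\epsilon^4\min(L,L^2)\big).$$

By (2.2) and Lemma 1.1(b), loss of $s^*$ at this weight requires $\sup|Z|\ge0.55A^2$. Also $A^2\ge\min(1,L^2)/5$. By Markov's inequality, the probability of loss is at most $C(\epsilon^2+M\epsilon^4L)$ if $L\ge1$, and at most $C(\epsilon^2+M\epsilon^4)/L^2$ if $L\le1$.

At step $k$ we have $L=\sqrt3\,\Omega Xq^k$. An error greater than $\Delta/(\Omega X)$ requires a loss at a step with $L>\sqrt3\Delta/2$. Sum the probabilities over these steps. q.e.d.

*Remark.* The contribution of white noise to the gradient has mean exactly zero. A second plane wave of norm $\eta$ can contribute nearly $\gamma\sigma\eta^2$, as in the proof of Theorem 1.3(b). This makes precise, for the continuous array, the contrast that Symes observed numerically.

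## 3 General Arrays and Wavefronts

Local optimization matters most when there are too many parameters for a grid search. In this section we prove a residual bound for any finite number of parameters. The normal equation takes the place of the explicit Green's function.

Let the array be a bounded connected Lipschitz domain $D\subset\mathbb R^d$. Let $P$ be its Poincaré constant, so that $\|f\|\le P\|\nabla f\|$ when $f$ has mean zero. Let $V\ne\{0\}$ be a finite-dimensional space of real Lipschitz functions of mean zero on $D$, with the $L^2$ inner product. Choose $\kappa$ such that

$$P\|\nabla\tau\|_\infty\le\kappa\|\tau\|\qquad(\tau\in V).$$

Necessarily $\kappa\ge1$. For plane waves $\tau=s\cdot x$ on the cube $[-X,X]^d$, we have $P=2X/\pi$ and $\|\tau\|=X|s|/\sqrt3$. So $\kappa=2\sqrt3/\pi$ serves in every dimension.

Put $\phi[\tau,u]=u(t+\tau(x))$ and

$$J_\sigma[\tau;z]=\min_{v\in H^1}\left\{\|v_t-z\|^2+\sigma^2\|\nabla v-v_t\nabla\tau\|^2\right\}.$$

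The quadratic form is coercive on functions with zero time mean, and is polynomial in $\tau$. Hence $J_\sigma$ is smooth on $V$.

Let $\alpha=1/(32\kappa)$ and $q=\sqrt{1-\alpha^2}$. Given $h_0>0$, start from $\tau_0=0$ and define

$$h_k=q^kh_0,\qquad\sigma_k=\frac P{\kappa h_k},\qquad\tau_{k+1}=\tau_k-\alpha h_k\frac{\operatorname{grad}J_{\sigma_k}[\tau_k]}{\|\operatorname{grad}J_{\sigma_k}[\tau_k]\|}.$$

No step is taken if the gradient vanishes. The iterates converge geometrically to a limit $\hat\tau$.

**Theorem 3.1** *Let $z=\phi[\tau^*,u^*]+n$, where $\tau^*\in V$ and $\|\tau^*\|\le h_0$. Put $W(h)^2=\sum|a_\omega|^2\min(1,\omega^2h^2)$. Then for every $k$*

$$\min_u\|z-\phi[\tau_k,u]\|\le(1+2600\kappa^2)\|n\|+2W(h_k).$$

*Consequently, for all data,*

$$\min_u\|z-\phi[\hat\tau,u]\|\le(1+2600\kappa^2)\inf_{\tau\in V,\ \|\tau\|\le h_0,\ u}\|z-\phi[\tau,u]\| .$$

*Proof.* Put $\eta=\|n\|$. We first consider one step. Drop the index $k$, write $\delta=\tau-\tau^*$, and suppose that $h/2\le\|\delta\|\le h$. Then $\sigma\|\nabla\zeta\|_\infty\le\|\zeta\|/h$ for $\zeta\in V$. In particular $\sigma\|\nabla\delta\|_\infty\le1$.

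Let $a+n_\omega$ and $w$ be the coefficients of $\mathrm e^{i\omega(t+\tau^*(x))}$ in $z$ and in the optimal $v_t$. We suppress the index $\omega$ on $a$, on $w$, and on

$$\mathcal E=\sigma\Big(\frac1{i\omega}\nabla-\nabla\delta\Big),\qquad p=\mathcal Ew,\qquad\rho=a+n_\omega-w .$$

Then $J=\sum J_\omega$, where $J_\omega=\|\rho\|^2+\|p\|^2$. The normal equation is

$$\langle p,\mathcal E\chi\rangle=\langle\rho,\chi\rangle\qquad(\chi\in H^1(D)).\tag{3.1}$$

Differentiating the minimum gives $\langle\operatorname{grad}J,\zeta\rangle=-2\sigma\operatorname{Re}\sum\langle p,w\nabla\zeta\rangle$. Since $w-a=n_\omega-\rho$, it follows that

$$\Big|\langle\operatorname{grad}J,\zeta\rangle+2\sigma\operatorname{Re}\sum\langle p,a\nabla\zeta\rangle\Big|\le(J+2\eta\sqrt J)\,\frac{\|\zeta\|}h.\tag{3.2}$$

We derive three estimates. First, (3.1) with $\chi=w$ gives $J_\omega=\langle\rho,a+n_\omega\rangle$. With $\chi=a$ it then gives $-\sigma\langle p,a\nabla\delta\rangle=J_\omega-\langle\rho,n_\omega\rangle$. By (3.2),

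$$\langle\operatorname{grad}J,\delta\rangle\ge J-4\eta\sqrt J.\tag{3.3}$$

Second, (3.1) with $\chi=\zeta$ gives $\sigma|\langle p,\nabla\zeta\rangle|\le|\omega|(\|p\|+\|\rho\|)\|\zeta\|$. The same quantity is also at most $\|p\|\|\zeta\|/h$. Hence it is at most $\sqrt{2J_\omega}\min(1,|\omega|h)\|\zeta\|/h$. By (3.2),

$$h\|\operatorname{grad}J\|\le2\sqrt{2J}\,W(h)+J+2\eta\sqrt J.\tag{3.4}$$

Third, let $\psi$ be the mean-zero solution of the Neumann problem $\langle\nabla\chi,\nabla\psi\rangle=\langle\chi,\delta\rangle$, $\chi\in H^1(D)$. Then $\|\nabla\psi\|\le P\|\delta\|$, and

$$\langle p,\nabla\psi\rangle=\frac\sigma{i\omega}\langle w-a,\delta\rangle-\sigma\langle(w-a)\nabla\delta,\nabla\psi\rangle-\sigma a\|\delta\|^2 .$$

Solving for the last term and dividing by $P\|\delta\|$ gives

$$\frac{|a|\,\|\delta\|}{\kappa h}\le\|p\|+\Big(1+\frac1{\kappa|\omega|h}\Big)\big(\|\rho\|+\|n_\omega\|\big).$$

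Multiply by $\min(1,|\omega|h)$ and take the $\ell^2$ norm over $\omega$. Since $\|\delta\|\ge h/2$ and $\kappa\ge1$, we obtain

$$W(h)\le2\kappa(\sqrt{5J}+2\eta).\tag{3.5}$$

Suppose that $\sqrt J>8\eta$. Then (3.5) gives $W(h)\le5\kappa\sqrt J$, (3.4) gives $h\|\operatorname{grad}J\|\le16\kappa J$, and (3.3) gives $\langle\operatorname{grad}J,\delta\rangle\ge J/2>0$. So the component of $\delta$ along the gradient is at least $\alpha h$. After the step, the squared error is at most

$$h^2-2\alpha^2h^2+\alpha^2h^2=q^2h^2 .$$

If instead $\sqrt J\le8\eta$, then (3.5) gives $W(h)\le40\kappa\eta$. Finally, in the excluded case $\|\delta\|<h/2$, the error after the step is at most $(1/2+\alpha)h\le qh$.

We have shown that the bound $\|\tau_l-\tau^*\|\le h_l$ passes from $l$ to $l+1$ unless $W(h_l)\le40\kappa\eta$. To convert this into a residual bound, observe that if $\|\tau-\tau^*\|\le Kh$ with $K\ge2$, then

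$$\|\phi[\tau,u^*]-\phi[\tau^*,u^*]\|^2\le\sum|a_\omega|^2\min(4,\omega^2\|\tau-\tau^*\|^2)\le K^2W(h)^2.\tag{3.6}$$

If $\|\tau_k-\tau^*\|\le h_k$, use (3.6) with $K=2$. Otherwise there is an $l<k$ with $\|\tau_l-\tau^*\|\le h_l$ and $W(h_l)\le40\kappa\eta$. The steps from $l$ onward have total length at most $\alpha h_l/(1-q)\le2h_l/\alpha=64\kappa h_l$. Use (3.6) with $K=65\kappa$ and $h=h_l$. In either case, adding $\eta$ proves the first claim.

By dominated convergence, $W(h_k)\to0$, and the residual is continuous in $\tau$. Let $k\to\infty$ and take the infimum over decompositions of $z$ to obtain the second claim. q.e.d.

*Remark.* The constants in Theorems 2.1 and 3.1 have not been optimized. The noise limit $1/\sqrt2$ and the minimax constant $\sqrt3$ are established here only for the linear array.

## References

1. BLAKE, A. and ZISSERMAN, A. [1987]. *Visual Reconstruction*, MIT Press, Cambridge, Massachusetts.
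2. FANNJIANG, A., LI, W. and LIAO, W. [2025]. Optimality of Gradient-MUSIC for spectral estimation, arXiv:2504.06842.
3. FU, L. and SYMES, W. [2017]. A discrepancy-based penalty method for extended waveform inversion, *Geophysics* 82.
4. GOFFIN, J.-L. [1977]. On convergence rates of subgradient optimization methods, *Mathematical Programming* 13, 329–347.
5. JIN, Y., LIU, D. and SONG, Z. [2020]. Super-resolution and robust sparse continuous Fourier transform in any constant dimension: nearly linear time and sample complexity, arXiv:2005.06156.
6. KALRA, M., FERREIRA DA COSTA, M. and LEE, K. [2026]. Characterization of the basin of convexity for multi-snapshot spike deconvolution via variable projection, arXiv:2607.09593.
7. PRICE, E. and SONG, Z. [2015]. A robust sparse Fourier transform in the continuous setting, *Proc. 56th IEEE Symposium on Foundations of Computer Science*; arXiv:1609.00896.
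8. SYMES, W. [1993]. The plane-wave detection problem, Technical Report TR92-22, Department of Computational and Applied Mathematics, Rice University (August 1992, revised April 1993).
9. SYMES, W. [2021]. Error bounds for extended source inversion applied to an acoustic transmission inverse problem, arXiv:2110.15494.
10. SYMES, W., CHEN, H. and MINKOFF, S. [2022]. Solution of an acoustic transmission inverse problem by extended inversion, arXiv:2201.08891.
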